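# QUADRATIC MATRIX PROGRAMMING BEYOND $r$ CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck proved that a solvable semidefinite relaxation (SDR) of a quadratic matrix programming problem of order $r$ is tight if there are at most $r$ constraints. We extend this theorem to a sharp error bound for any number of constraints. For an arbitrary quadratic matrix objective and $m\ge r$ ellipsoidal constraints $f_i(X)\le 1$, let $\theta$ be the worst-case factor by which the right-hand sides must be enlarged in order to reach the value of a solvable SDR. We show that $\theta-1$ is within absolute constant factors of $\sqrt{L/r}+L/r$, where $L=\ln(m/r)$. We also determine the leading constant: as $m/r\to\infty$,
$$r(\theta-1-\ln\theta)\sim\max\{\ln(m/r),\,2\ln(m/r^2)\},$$
so that the behavior changes at $m=r^3$. The upper bound of order $\sqrt{L/r}+L/r$ also holds for indefinite inequality constraints, with the violation measured against a quadratic majorant. In this bound up to $r-2$ further constraints, including equalities, can be kept exact, each at the cost of lowering $r$ by one. The results are applied to robust least squares with several right-hand sides.

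**Key words.** quadratic matrix programming, semidefinite relaxation, duality gap, rank reduction, randomized rounding

**AMS subject classifications.** 90C20, 90C22, 90C26, 90C46

## 1. Introduction

A *quadratic matrix (QM) function* of order $r$ has the form $f(X)=\operatorname{Tr}(X^TAX)+2\operatorname{Tr}(B^TX)+c$, where $X,B\in\mathbb R^{n\times r}$ and $A$ is symmetric. We study the *quadratic matrix programming* problem
$$
\text{(QMP)}\qquad \min\{f_0(X):\ f_i(X)\le\alpha_i,\ i\in\mathcal I;\ \ f_j(X)=\alpha_j,\ j\in\mathcal E\},
$$
in which each $f_i$ is a QM function with data $A_i,B_i,c_i$. Beck [3] introduced this class together with an SDR. His main theorem [3, Theorem 3.5] says that if the SDR is solvable and $|\mathcal I|+|\mathcal E|\le r$, then (QMP) is solvable and has the same value.

Convexity of the image of QM mappings was subsequently studied in [4]. Beck, Drori, and Teboulle [5] allowed more constraints when the rows of all the $B_i$ lie in a common proper subspace. Wang and Kılınç-Karzan [17] showed, for at most $r$ constraints and under a definiteness condition, that the SDR describes the convex hull of the epigraph. Without extra structure, tightness fails with $r+1$ constraints (see Corollary 4.5). The question is by how much.

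The known general bounds come from Gaussian rounding. For $r=1$ and $m$ concentric ellipsoidal constraints, it loses a factor of order $\ln m$, and this order is optimal [13]; see also [6, 9]. The rank-$r$ version of So, Ye, and Zhang [15] leads to a relative error $O(\sqrt{\ln (m)/r}+\ln (m)/r)$, which does not detect Beck's threshold. Recently Jain [10] obtained the error $O(\sqrt{\ln(2+m/r^2)/r})$ for homogeneous rank-one functions $\|X^Tu_i\|^2$. His setting has no linear terms and no objective to be preserved, and our lower bound shows that his estimate does not carry over to (QMP).

In this paper we determine the worst-case error. Put
$$
\varepsilon(m,r)=\sqrt{\frac{\ln(m/r)}{r}}+\frac{\ln(m/r)}{r}\quad(m>r),\qquad \varepsilon(m,r)=0\quad(m\le r).
$$
In section 3 we prove that, for $r\ge2$ and $m$ arbitrary inequality constraints, the value of a solvable SDR is reached at a point that violates each constraint by at most $C\varepsilon(m,r)$ times its scale, which is defined through a quadratic majorant. Another $h\le r-2$ constraints can be satisfied exactly if $r$ is replaced by $r-h$. Beck's theorem is the case of zero error.

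Section 4 concerns the optimal *tightness factor* $\theta(m,r)$ for ellipsoidal constraints, defined in section 2.2. We show that $\theta(m,r)-1$ has the exact order $\varepsilon(m,r)$ for all $m$ and $r$, and we find its leading constant as $m/r\to\infty$. For example, $\theta(r+k,r)-1$ has order $\sqrt k/r$ for $k\le r$. For fixed $a>1$ and $r\to\infty$,
$$
\theta(\lceil r^a\rceil,r)-1\sim\sqrt{\max\{2(a-1),\,4(a-2)\}\,\frac{\ln r}{r}},
$$
whereas the Gaussian bound has $4a$ in place of the maximum. Section 5 gives an application to robust optimization.

Our upper bounds use random walks in which a constraint is frozen once it has moved too far. This device is due to Lovett and Meka [11] and was applied to rank reduction in [10]. The walk in section 4.1 is also related to Eldan's stochastic localization [7]. For $m$ close to $r$ we rely on a theorem of Tikhomirov [16].

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\otimes$ for the Kronecker product, and $\operatorname{vec}$ for column stacking. A problem (P) is *solvable* if its value $\operatorname{val}(\mathrm P)$ is finite and attained. A function is *nonnegative* if it is nonnegative on the whole space. In estimates, $c$ and $C$ denote positive absolute constants that may change between occurrences. The function $J(x)=x-1-\ln x$ is increasing for $x\geq1$. If $x\ge0$ and $y=J(1+x)=\int_0^x\frac{s\,ds}{1+s}$, then
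$$
\max\{\sqrt{2y},\,y\}\le x\le\sqrt{2y}+y,\qquad J(1+bx)\ge b^2y\quad(0\le b\le1).\tag{1}
$$

## 2. The relaxation and its tightness factor

### 2.1. The SDR: Definition and basic properties

For a QM function $f$ and an $n\times n$ matrix $S\succeq0$, set
$$
\hat f(X,S)=f(X)+\operatorname{Tr}(AS),\qquad d_f(X,v)=(AX+B)^Tv\quad(v\in\mathbb R^n).
$$
Beck's relaxation has a variable $U\succeq 0$ of size $n+r$ whose southeast $r\times r$ block is $I_r$. These are exactly the matrices
$$
U=\begin{pmatrix}XX^T+S&X\\X^T&I_r\end{pmatrix},\qquad S\succeq0,
$$
and $\operatorname{rank}U=r+\operatorname{rank}S$. In the variables $(X,S)$ the relaxation reads
$$
\text{(SDRM)}\qquad\min\{\hat f_0(X,S):\ \hat f_i(X,S)\le\alpha_i,\ i\in\mathcal I;\ \ \hat f_j(X,S)=\alpha_j,\ j\in\mathcal E;\ \ S\succeq0\}.
$$

We have $f(X+vz^T)=f(X)+2d_f(X,v)^Tz+(v^TAv)\|z\|^2$. Therefore
$$
\hat f(X+vz^T,\,S-vv^T)=\hat f(X,S)+2d_f(X,v)^Tz\qquad\text{if }\|z\|=1.\tag{2}
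$$
If $f$ is nonnegative, then $A\succeq0$, and the discriminant of the same expansion gives
$$
\|d_f(X,v)\|^2\le f(X)\,v^TAv.\tag{3}
$$

The *Gaussian rounding* of $(X,S)$ is $\tilde X=X+VG/\sqrt r$, where $VV^T=S$ and $G$ has independent standard normal entries. Its law does not depend on the choice of $V$, and $\mathbb Ef(\tilde X)=\hat f(X,S)$. The following standard estimates are proved in the appendix.

**Lemma 2.1.** *Let $\tilde X$ be the Gaussian rounding of $(X,S)$, and let $f$ be a QM function.*

1. *$\mathbb P(f(\tilde X)\le\hat f(X,S))\ge1/60$.*
2. *If $f$ is nonnegative, $F=f(X)$, $p=\operatorname{Tr}(AS)$, $\lambda\ge0$, and $2\lambda p<r$, then*
$$
\ln\mathbb E e^{\lambda f(\tilde X)}\le\frac{\lambda F}{1-2\lambda p/r}-\frac r2\ln\Big(1-\frac{2\lambda p}r\Big)\le\frac{\lambda(F+p)}{1-2\lambda p/r}.\tag{4}
$$

### 2.2. The tightness factor

We call a constraint $f(X)\le1$ *ellipsoidal* if $f$ is a nonnegative QM function. The ellipsoids may be degenerate and need not be concentric. Consider
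$$
\min\{f_0(X):\ f_i(X)\le1,\ i=1,\dots,m\},\qquad f_1,\dots,f_m\text{ nonnegative}.\tag{5}
$$
Define $\theta(m,r)$ as the infimum of all $\theta\ge1$ with the following property: for every $n$ and every problem (5) of order $r$ with a solvable SDR, there is an $X$ such that
$$
f_0(X)\le\operatorname{val}(\mathrm{SDRM}),\qquad f_i(X)\le\theta,\quad i=1,\dots,m.
$$
Repeating constraints shows that $\theta(m,r)$ is nondecreasing in $m$. Beck's theorem gives $\theta(m,r)=1$ for $m\le r$.

The Gaussian argument of [13, 15] gives
$$
rJ(\theta(m,r))\le2\ln(60m).\tag{6}
$$
Indeed, round an optimal pair. For $i\ge1$ we have $F+p\le1$. If $2\lambda<r$, the inequality $x\le-\ln(1-x)$ shows that the middle term of (4) is at most $-\frac r2\ln(1-2\lambda/r)$. Markov's inequality with $2\lambda/r=1-1/\theta$ yields $\mathbb P(f_i(\tilde X)>\theta)\le e^{-rJ(\theta)/2}$. A union bound and the first part of Lemma 2.1 prove (6).

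Our lower bounds come from two families of problems.

*Example 1.* Let $\kappa>0$, and let $u_1,\dots,u_m\in\mathbb R^r$ be unit vectors with $\max_iu_i^Tx\ge\kappa\|x\|$ for all $x$. Take $n=1$, $X=x^T$, and
$$
f_0=-\|x\|^2,\qquad f_i=\tfrac12\|x+u_i\|^2.
$$
The SDR has a compact feasible set containing $(X,S)=(0,1)$, so it is solvable with value at most $-1$. If $\|x\|\ge1$, then $\max_{i\ge1} f_i\ge1+\kappa$. Hence $\theta(m,r)\ge1+\kappa$.

*Example 2.* This is a matrix version of the example in [13]. Let $u_1,\dots,u_{m-1}\in\mathbb R^n$ be unit vectors such that $\max_i\|X^Tu_i\|^2\ge\sigma'$ for all $X\in\mathbb R^{n\times r}$ with $\|X\|_F^2\ge n$. Take
$$
f_0=-\|X\|_F^2,\qquad f_i=\|X^Tu_i\|^2\quad(i<m),\qquad f_m=\|X\|_F^2/n.
$$
The pair $(0,I_n)$ solves the SDR, with value $-n$. Hence $\theta(m,r)\ge\sigma'$.

## 3. Approximate tightness of the SDR and duality results

### 3.1. A rounding procedure

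Given a $k$-dimensional subspace of $\mathbb R^r$ with orthonormal basis $w_1,\dots,w_k$, a *random direction* in it is $z=k^{-1/2}\sum_l\pm w_l$, with independent uniform signs. It is a unit vector. Since $\cosh x\le e^{x^2/2}$,
$$
\mathbb Ee^{y^Tz}\le e^{\|y\|^2/(2k)}\qquad(y\in\mathbb R^r).\tag{7}
$$
We use (2) with random directions to remove $S$ in small pieces.

**Lemma 3.1.** *Let $\varphi_1,\dots,\varphi_b$ be QM functions, and let $q_1,\dots,q_M$ be nonnegative QM functions, all of order $r$. Suppose that the integers $k,\ell\ge1$ and the number $t>0$ satisfy*
$$
b+k+\ell-1\le r,\qquad 4M\exp\Big(-\frac{kt^2}{8(1+t)}\Big)\le\ell.
$$
*Then for every $(\bar X,\bar S)$ with $\bar S\succeq0$ there is an $X$ such that, for all $j$ and $i$,*
$$
\varphi_j(X)=\hat\varphi_j(\bar X,\bar S),\qquad|q_i(X)-\hat q_i(\bar X,\bar S)|\le2t\,\hat q_i(\bar X,\bar S).
$$

*Proof.* Let $N=\lceil4(1+t)/t^2\rceil$. Repeating each column of $(\bar S/N)^{1/2}$ exactly $N$ times gives $\bar S=\sum_{s=1}^{nN}v_sv_s^T$ with $v_sv_s^T\preceq\bar S/N$. If $\hat q_i(\bar X,\bar S)=0$, then (3) gives $d_{q_i}(X,v_s)=0$ for all $X$ and $s$, so the procedure below does not change $\hat q_i$. We discard such functions and normalize the others so that $\hat q_i(\bar X,\bar S)=1$.

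**Algorithm WALK.** Start at $(X,S)=(\bar X,\bar S)$. Call $q_i$ *frozen* if $|\hat q_i(X,S)-1|\ge t$. For $s=1,\dots,nN$ do the following.

- *Step 1.* If at least $\ell$ functions are frozen, abort.
- *Step 2.* Choose a $k$-dimensional subspace orthogonal to $d_f(X,v_s)$ for $f=\varphi_1,\dots,\varphi_b$ and for all frozen $f=q_i$.
- *Step 3.* Draw a random direction $z$ in it, and set $(X,S)\leftarrow(X+v_sz^T,\,S-v_sv_s^T)$.

Step 2 is possible because it imposes at most $b+\ell-1\le r-k$ linear conditions. By (2), the values $\hat\varphi_j$ never change, and neither does $\hat q_i$ once $q_i$ is frozen.

Fix $i$, let $A$ be the quadratic part of $q_i$, and put $a_s=v_s^TAv_s$. Then $a_s\le1/N$ and $\sum_sa_s\le1$. Let $\Delta_s$ be the change of $\hat q_i$ in round $s$, taken as zero after an abort. Before $q_i$ is frozen we have $q_i(X)\le\hat q_i(X,S)<1+t$. Thus (2), (3), and (7) give
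$$
|\Delta_s|\le2\sqrt{(1+t)/N}\le t,\qquad\mathbb E[e^{\lambda\Delta_s}\mid\text{past}]\le e^{2\lambda^2(1+t)a_s/k}\quad(\lambda\in\mathbb R).
$$
The first inequality shows that $|\hat q_i-1|\le2t$ throughout. The second, with $\lambda=\pm kt/(4(1+t))$, shows that $q_i$ ends up frozen with probability
$$
\mathbb P\Big(\Big|\sum_s\Delta_s\Big|\ge t\Big)\le2\exp\Big(-\frac{kt^2}{8(1+t)}\Big).
$$
The expected number of frozen functions is therefore at most $\ell/2$, and the algorithm aborts with probability at most $1/2$. Otherwise it ends with $S=0$ and the required $X$. $\square$

### 3.2. The SDR with any number of constraints

To obtain an error that vanishes at Beck's threshold, we also need the following result.

**Theorem 3.2** (see [16]). *If $d+1\le m\le2d$ and $u_1,\dots,u_m$ lie in the unit ball of $\mathbb R^d$, then there is a unit vector $z$ with $\max_iu_i^Tz\le C\sqrt{m-d}/d$.*

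In [16] this is stated as a bound on the largest centered ball inside $\operatorname{conv}\{u_i\}$, assuming that the origin is an interior point. If it is not, separation gives a unit $z$ with $\max_iu_i^Tz\le0$.

We call $\omega_i$ a *scale* of $f_i$ if there is a QM function $g_i\ge|f_i|$ such that $\hat g_i\le\omega_i$ on the optimal set of (SDRM). If $f_i$ is nonnegative, then $\alpha_i$ is a scale. If the optimal set is bounded, then every $f_i$ has a scale, since $g_i$ can be taken to be a multiple of $1+\|X\|_F^2$.

**Theorem 3.3** (approximate tightness of the SDR). *Suppose that (SDRM) is solvable. Select $m\ge0$ inequality constraints, indexed by $1,\dots,m$, with scales $\omega_1,\dots,\omega_m$. Let $h$ be the number of remaining constraints, and put $\rho=r-h$. Assume that $m\le\rho$ or $\rho\ge2$. Then there is an $X$ that satisfies the $h$ remaining constraints and*
$$
f_0(X)\le\operatorname{val}(\mathrm{SDRM}),\qquad f_i(X)\le\alpha_i+C\,\varepsilon(m,\rho)\,\omega_i,\quad i=1,\dots,m,
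$$
*where $C$ is an absolute constant.*

*Proof.* If $m\le\rho$, this is [3, Theorem 3.5]. Let $m>\rho\ge2$ and $L=\ln(m/\rho)$.

*Case 1: $m\le2\rho-2$.* A solvable semidefinite program with at most $\binom{s+2}2-1$ linear constraints has a solution of rank at most $s$ [2, 14]; see also the appendix of [3]. In the variable $U$, problem (SDRM) has
$$
m+h+\binom{r+1}2\le2r+2+\binom{r+1}2=\binom{r+3}2-1
$$
constraints. It therefore has a solution of the form $(\bar X,vv^T)$. Put $d_i=d_{f_i}(\bar X,v)$. For $1\le i\le m$ and every unit $z$,
$$
4d_i^Tz=f_i(\bar X+vz^T)-f_i(\bar X-vz^T)\le g_i(\bar X+vz^T)+g_i(\bar X-vz^T)=2\hat g_i(\bar X,vv^T).
$$
Thus $\|2d_i\|\le\omega_i$.

Choose a subspace of dimension $\rho-1$ orthogonal to $d_0$ and to the vectors $d_j$ of the $h$ remaining constraints. Apply Theorem 3.2 to the projections onto it of the vectors $2d_i/\omega_i$, read as zero if $\omega_i=0$. We obtain a unit $z$ in the subspace with
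$$
2d_i^Tz\le C\,\omega_i\frac{\sqrt{m-\rho+1}}{\rho-1}\le4C\,\omega_i\sqrt{L/\rho}.
$$
Here we used $\rho-1\ge\rho/2$ and $m-\rho+1\le2(m-\rho)\le4\rho L$. By (2), $X=\bar X+vz^T$ has the required properties.

*Case 2: $m\ge2\rho-1$.* Now $L\ge\ln(3/2)$. Apply Lemma 3.1 at an optimal pair $(\bar X,\bar S)$. For the $\varphi_j$ take the objective and the $h$ remaining constraint functions. For the $q_i$ take the $2m$ nonnegative functions $q_i^\pm=(g_i\pm f_i)/2$. Set
$$
k=\lceil\rho/2\rceil,\qquad\ell=\lfloor\rho/2\rfloor,\qquad T=\frac{16\ln(24m/\rho)}\rho,\qquad t=\sqrt T+T.
$$
Then $(h+1)+k+\ell-1=r$. Since $t^2\ge T(1+t)$, we also have $8m\exp(-kt^2/(8(1+t)))\le\rho/3\le\ell$, so the lemma applies. As $f_i=q_i^+-q_i^-$ and $g_i=q_i^++q_i^-$, the resulting $X$ satisfies
$$
f_i(X)\le\hat f_i(\bar X,\bar S)+2t\,\hat g_i(\bar X,\bar S)\le\alpha_i+2t\omega_i.
$$
Finally, $T\le CL/\rho$, and so $t\le C\varepsilon(m,\rho)$. $\square$

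Let (D) denote the Lagrangian dual of (QMP).

**Corollary 3.4** (approximate strong duality). *Suppose that (QMP) is feasible and that $A_0+\sum_{i\in\mathcal I\cup\mathcal E}\gamma_iA_i\succ0$ for some $\gamma$ with $\gamma_i\ge0$, $i\in\mathcal I$. Then (SDRM) is solvable and every constraint has a scale. Let $m,\rho,\omega_i$ be as in Theorem 3.3, with $m\le\rho$ or $\rho\ge2$. Let $(\mathrm{QMP}')$ be obtained by adding $C\varepsilon(m,\rho)\omega_i$ to $\alpha_i$ for $i=1,\dots,m$. Then*
$$
\operatorname{val}(\mathrm{QMP}')\le\operatorname{val}(\mathrm D)=\operatorname{val}(\mathrm{SDRM})\le\operatorname{val}(\mathrm{QMP}).
$$

*Proof.* Solvability and the equality follow from [3, Theorem 4.3], which holds for any number of constraints. The function $\hat f_0+\sum\gamma_i\hat f_i$ is coercive on $\{S\succeq0\}$ and bounded above on the optimal set. Hence that set is bounded, and Theorem 3.3 applies. $\square$

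*Remark 3.1.* In Case 2, given an optimal pair and the $g_i$, Algorithm WALK finds $X$ with probability at least $1/2$ in $O(nr)$ rounds of elementary linear algebra. We make no algorithmic claim for Case 1.

## 4. The vectorized relaxation and the sharp tightness factor

Define
$$
\Lambda=\Lambda(m,r)=\max\{\ln(m/r),\,2\ln(m/r^2)\}.
$$
The first term is the maximum when $m\le r^3$, and the second when $m\ge r^3$.

The two terms correspond to two walks. A variant of Algorithm WALK has variance about $1/r$ per constraint, but can freeze fewer than $r$ constraints. A walk on the vectorized relaxation has variance about $2/r$ and can freeze nearly $r^2$ constraints, but leaves part of $S$ behind. We use the first walk in the directions where the objective is most concave and the second in all other directions. The leftover part then has little effect on the objective and can be removed cheaply.

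### 4.1. The upper bound

For a quadratic function $\varphi(x)=x^TQx+2b^Tx+c$ on $\mathbb R^N$, the notation of section 2 reads $\hat\varphi(x,\Sigma)=\varphi(x)+\operatorname{Tr}(Q\Sigma)$. Let $\xi$ denote a standard normal vector.

**Lemma 4.1.** *Let $\varphi_0,\dots,\varphi_m$ be quadratic functions on $\mathbb R^N$, and let $\alpha,\eta>0$. Suppose that, for $i\ge1$, $\varphi_i$ is nonnegative and $\hat\varphi_i(0,I)\le\alpha+\eta$. Then there is a random pair $(x,\Sigma)$ with $\Sigma\succeq0$, taking finitely many values, such that*

1. *$\hat\varphi_0(x,\Sigma)=\hat\varphi_0(0,I)$, and $\hat\varphi_i(x,\Sigma)\le\alpha+\eta$ for $i\ge1$;*
2. *$\operatorname{Tr}\Sigma\le q+2$, where $q=|\{i\ge1:\hat\varphi_i(x,\Sigma)\ge\alpha\}|$;*
3. *$\mathbb P(\hat\varphi_i(x,\Sigma)\ge\alpha)\le e^{-\lambda\alpha}\,\mathbb Ee^{\lambda\varphi_i(\xi)}$ for $i\ge1$ and $\lambda\ge0$.*

*Proof.* Let $Q_i$ be the quadratic part of $\varphi_i$. Choose $\gamma>0$ with $N\gamma^2\le1$ and $2\gamma\sqrt{\alpha\|Q_i\|}\le\eta$ for all $i\ge1$. Start at $(0,I)$, and call $i\ge1$ frozen if $\hat\varphi_i\ge\alpha$.

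As long as possible, choose a vector $w$ of length $\gamma$ that lies in the span of the eigenvectors of $\Sigma$ with eigenvalues at least $\gamma^2$ and is orthogonal to $\nabla\varphi_i(x)$ for $i=0$ and all frozen $i$. Then set
$$
(x,\Sigma)\leftarrow(x\pm w,\ \Sigma-ww^T)
$$
with a uniform random sign. This preserves $0\preceq\Sigma\preceq I$ and lowers the trace by $\gamma^2$, so the number of steps is bounded.

By (2), $\hat\varphi_i$ changes by $\pm\nabla\varphi_i(x)^Tw$. The change is zero for $i=0$ and for frozen $i$. For the other indices, (3) bounds it by $2\gamma\sqrt{\alpha\|Q_i\|}\le\eta$. This proves part 1. At termination at most $q+1$ eigenvalues of $\Sigma$ are at least $\gamma^2$, which proves part 2.

For part 3, write $\varphi_i(y)=\|Ry+e\|^2+c'$. The identity $e^{\lambda\|s\|^2}=\mathbb Ee^{\sqrt{2\lambda}\,\xi^Ts}$ shows that $e^{\lambda\varphi_i(y)}=\int e^{u^Ty}\,d\nu(u)$ for a positive measure $\nu$. Hence
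$$
\Psi(x,\Sigma):=\mathbb E_\xi\, e^{\lambda\varphi_i(x+\Sigma^{1/2}\xi)}=\int e^{u^Tx+u^T\Sigma u/2}\,d\nu(u).
$$
On average over the sign, one step multiplies the integrand by $\cosh(u^Tw)e^{-(u^Tw)^2/2}\le1$. The expected final value of $\Psi$ is thus at most $\Psi(0,I)$. Jensen's inequality gives $\Psi\ge e^{\lambda\hat\varphi_i}$, and Markov's inequality completes the proof. $\square$

**Lemma 4.2.** *Along every sequence of pairs $(m,r)$ with $m/r\to\infty$, we have $rJ(\theta(m,r))\le(1+o(1))\Lambda$.*

*Proof.* If $\ln m/\ln(2r)\to\infty$, then $\Lambda\sim2\ln m$ and (6) suffices. By passing to subsequences, we may therefore assume that $m\le(2r)^a$ for a fixed $a$. Then $r\to\infty$, $\Lambda\to\infty$, and $\Lambda=O(\ln r)$. Fix $\delta\in(0,1)$ and put
$$
t=(1+\delta)\sqrt{2\Lambda/r},\qquad\eta=r^{-1/2},\qquad\beta=r^{-1/2+\delta/16},\qquad \tau=1+t+\eta,
$$
$$
d=\lceil r^{1-\delta/8}\rceil,\qquad\ell=\lceil4r(r/m)^\delta\rceil,\qquad k=r-d-\ell.
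$$
Thus $t\to0$, $\eta=o(t)$, and $k/r\to1$. The estimates below hold sufficiently far along the sequence, uniformly in $n$ and in the problem data.

*Step 0: Preparation.* Let $(\bar X,\bar S)$ solve the SDR of (5), with value $v^*$. Put $S_0=(1+\eta)\bar S$. Write $S_0=VV^T$ with columns $v_1,\dots,v_{d+s}$, where $s\ge1$ and zero columns are allowed. After multiplying $V$ on the right by an orthogonal matrix, we have
$$
-V^TA_0V=\operatorname{diag}(H_1,H_2,\dots),\qquad H_1\ge H_2\ge\cdots.
$$
Subtracting $v_jv_j^T/(1+\eta)$ from $\bar S$ preserves feasibility, because $A_i\succeq0$ for $i\ge1$. It changes the objective by $H_j/(1+\eta)$, so optimality forces $H_j\ge0$. With $H=\sum_jH_j$ we get
$$
\hat f_0(\bar X,S_0)=v^*-\frac{\eta H}{1+\eta},\qquad H_j\le\frac Hd\quad(j>d).\tag{8}
$$
Now divide $f_1,\dots,f_m$ by $1+\eta$, keeping the same notation. For $i\ge1$ put
$$
F_i=f_i(\bar X),\qquad p_i'=\sum_{j\le d}v_j^TA_iv_j,\qquad p_i''=\sum_{j>d}v_j^TA_iv_j.
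$$
These numbers are nonnegative, and $F_i+p_i'+p_i''=\hat f_i(\bar X,S_0)\le1$.

*Step 1: The first $d$ directions.* Start at $(\bar X,S_0)$. For each $j\le d$, perform $r$ moves of the form (2) with $v=v_j/\sqrt r$. At every moment $X=\bar X+\sum_{j\le d}v_jy_j^T$, where $y_j\in\mathbb R^r$ accumulates the moves along $v_j$. Call $i\ge1$ frozen if $\hat f_i\ge1+t$, and abort if at least $\ell$ indices are frozen.

In each move, take a random direction $z$ in a $k$-dimensional subspace orthogonal to $y_1,\dots,y_d$ and to $d_{f_i}(\bar X,v)$ for $i=0$ and all frozen $i$. These are at most $d+\ell$ conditions. Since $(X-\bar X)z=0$, the change of $\hat f_i$ equals $2d_{f_i}(\bar X,v)^Tz$. It vanishes for $i=0$ and for frozen $i$. By (3), its absolute value is at most $2\sqrt{F_ip_i'/r}\le\eta$ for $i\ge1$. Thus $\hat f_i\le\tau$ throughout.

Let $M_i$ be the total change of $\hat f_i$ until the step ends or aborts. By (3) and (7),
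$$
\mathbb Ee^{\mu M_i}\le e^{2\mu^2F_ip_i'/k}\le e^{\mu^2/(2k)}\qquad(\mu\ge0).\tag{9}
$$
A frozen index has $M_i\ge t$. The expected number of frozen indices is therefore at most
$$
me^{-kt^2/2}\le me^{-(1+\delta)\Lambda}\le r(r/m)^\delta\le\ell/4.
$$
So the event $\mathcal G$ that Step 1 does not abort has probability at least $3/4$. On $\mathcal G$ we reach a pair $(X_1,V_1V_1^T)$, where $V_1=(v_{d+1},\dots,v_{d+s})$, and
$$
f_i(X_1)=F_i+p_i'+M_i.\tag{10}
$$

*Step 2: The other directions.* On $\mathcal G$, apply Lemma 4.1 with $\alpha=1+t$ to
$$
\varphi_i(\operatorname{vec}G)=f_i(X_1+V_1G/\sqrt r),\qquad G\in\mathbb R^{s\times r}.
$$
Here $Q_i=r^{-1}I_r\otimes V_1^TA_iV_1$ and $\hat\varphi_i(0,I)=\hat f_i(X_1,V_1V_1^T)$. Let $(x,\Sigma)$ and $q$ be as in that lemma.

To estimate $q$, fix $i\ge1$, omit the index on $F_i,p_i',p_i''$, and set $\lambda=rt/2$ and $\mu=\lambda/(1-tp'')$. By (4), (10), and (9),
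$$
\ln\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{\lambda\varphi_i(\xi)}\big]\le\mu(F+p')+\frac{2\mu^2Fp'}k-\frac r2\ln(1-tp'').
$$
We have $\mu\le\lambda/(1-t)$, as well as
$$
\mu\le\lambda+\frac{2\lambda^2p''}{r(1-t)},\qquad-\frac r2\ln(1-tp'')\le\lambda p''+\frac{\lambda^2(p'')^2}{r(1-t)}.
$$
The logarithm above is consequently at most
$$
\lambda(F+p'+p'')+\frac{\lambda^2\,[\,2p''(F+p')+2Fp'+(p'')^2\,]}{k(1-t)^2}\le\lambda+\frac{\lambda^2}{k(1-t)^2},
$$
since the bracket is at most $(F+p'+p'')^2\le1$. Part 3 of Lemma 4.1 now gives
$$
\mathbb E[\mathbf 1_{\mathcal G}\,q]\le m\,e^{-(1-o(1))rt^2/4}\le m\,e^{-(1+\delta)\Lambda/2}\le r^{2-\delta/4}.
$$
The last inequality is immediate if $m\le r^{3/2}$. Otherwise it follows from $me^{-\Lambda/2}\le r^2$ and $\Lambda\ge\frac12\ln r$. By Markov's inequality, we can fix an outcome in $\mathcal G$ with $q\le2r^{2-\delta/4}$.

We return to matrix form. Put $X_2=X_1+V_1G/\sqrt r$, where $\operatorname{vec}G=x$. Put $S_2=r^{-1}V_1\mathbb E[\Gamma\Gamma^T]V_1^T\succeq0$, where $\operatorname{vec}\Gamma$ is centered normal with covariance $\Sigma$. Then $\operatorname{Tr}(A_iS_2)=\operatorname{Tr}(Q_i\Sigma)$ for all $i$. Hence
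$$
\hat f_0(X_2,S_2)=\hat f_0(\bar X,S_0),\qquad \hat f_i(X_2,S_2)\le\tau\quad(i\ge1).
$$
Moreover, by (8) and part 2 of Lemma 4.1,
$$
-\operatorname{Tr}(A_0S_2)\le\frac H{dr}(q+2)\le4Hr^{-\delta/8}.\tag{11}
$$

*Step 3: The leftover part.* Let $\tilde X$ be the Gaussian rounding of $(X_2,(1-\beta)S_2)$. By (8) and (11),
$$
\hat f_0(X_2,(1-\beta)S_2)\le v^*-\frac{\eta H}{1+\eta}+4\eta Hr^{-\delta/16}\le v^*.
$$
Thus $f_0(\tilde X)\le v^*$ with probability at least $1/60$.

For $i\ge1$, put $p=\operatorname{Tr}(A_iS_2)\le\tau$ and $\lambda'=\beta r/(2\tau)$. By (4),
$$
\ln\mathbb Ee^{\lambda'f_i(\tilde X)}\le\frac{\lambda'(\tau-\beta p)}{1-\beta p/\tau}=\lambda'\tau.
$$
So, with probability at least $1-1/61$, all $i\ge1$ satisfy $f_i(\tilde X)\le\tau+\ln(61m)/\lambda'$. The two events intersect, and
$$
\ln(61m)/\lambda'=O(r^{-1/2-\delta/16}\ln r)\le\eta.
$$
Undoing the division by $1+\eta$, we obtain
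$$
\theta(m,r)\le(1+\eta)(1+t+2\eta)=1+(1+o(1))t.
$$
Since $J(1+x)\le x^2/2$, this gives $rJ(\theta(m,r))\le(1+o(1))(1+\delta)^2\Lambda$. As $\delta$ was arbitrary, the lemma follows. $\square$

### 4.2. The matching lower bound

We choose the vectors in Examples 1 and 2 by means of the $\epsilon$-net theorem for half-spaces ([8]; see [12, Chapter 10]). It states that, for every probability measure on $\mathbb R^D$ and every $p\in(0,1/2]$, some set of at most $CDp^{-1}\ln(1/p)$ points of the support meets every open half-space of measure at least $p$. For Example 1 this amounts to the classical problem of approximating a ball by a polytope with few vertices; cf. [1].

**Lemma 4.3.** *Along every sequence of pairs $(m,r)$ with $m/r\to\infty$, we have $rJ(\theta(m,r))\ge(1-o(1))\Lambda$.*

*Proof.* Fix $\delta\in(0,1)$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $m\le r^3$.* Here $r\to\infty$ and $\Lambda=\ln(m/r)=o(r)$. Put $b=\sqrt{2(1-\delta)\Lambda}$ and $\kappa=b/\sqrt{b^2+r}$. Let $u=\xi/\|\xi\|$ be uniform on the unit sphere of $\mathbb R^r$.

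The independent events $\xi_1>b$ and $\sum_{j\ge2}\xi_j^2\le r-1$ imply $u_1>\kappa$. By the usual normal tail bound and Lemma A.1, every half-space $\{u:u^Tx>\kappa\|x\|\}$ with $x\ne0$ has measure at least
$$
p=c\,\Lambda^{-1}e^{-(1-\delta)\Lambda}.
$$
Hence $Cr\Lambda^2e^{(1-\delta)\Lambda}=o(m)$ unit vectors suffice in Example 1, and
$$
rJ(\theta(m,r))\ge rJ(1+\kappa)=(1-\delta+o(1))\Lambda.
$$

*Case 2: $m\ge r^3$.* Here $m=r^2e^{\Lambda/2}$. Put $K=\lceil\Lambda^2\rceil$ and $n=Kr$, and define $\sigma>1$ and $\sigma'$ by
$$
rJ(\sigma)=(1-\delta)\Lambda,\qquad\sigma'=\frac{\sigma}{1+(\sigma-1)/K}.
$$
By (1), $\sigma=O(\Lambda)$. Therefore $\sigma'-1=(1-o(1))(\sigma-1)$, and (1) gives $rJ(\sigma')\ge(1-\delta-o(1))\Lambda$.

Fix $X\in\mathbb R^{n\times r}$ with $\|X\|_F^2\ge n$. The $r$ largest eigenvalues $w_1,\dots,w_r$ of $XX^T$ have mean $\bar w\ge K$, and the others are zero. Let $u=\xi/\|\xi\|$ be uniform on the unit sphere of $\mathbb R^n$, written in an eigenbasis of $XX^T$. Consider the events
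$$
\sum_{j\le r}(w_j-\bar w)\xi_j^2\ge0,\qquad\sum_{j>r}\xi_j^2\le n-r,\qquad Y:=\frac1r\sum_{j\le r}\xi_j^2>\sigma.
$$
They are independent, because the first depends only on the direction of $(\xi_1,\dots,\xi_r)$ and the third only on its length. By Lemmas A.1 and A.2, they hold together with probability at least $p=c\,\Lambda^{-1}e^{-(1-\delta)\Lambda/2}$. When they do,
$$
\|X^Tu\|^2\ge\frac{nY}{rY+n-r}=\frac Y{1+(Y-1)/K}>\sigma'.
$$
The condition $\operatorname{Tr}(XX^Tuu^T)>\sigma'$ places $uu^T$ in an open half-space of the space of symmetric matrices. Apply the $\epsilon$-net theorem to the law of $uu^T$. It shows that
$$
Cn^2p^{-1}\ln(1/p)\le C\Lambda^6e^{-\delta\Lambda/2}\,m=o(m)
$$
vectors suffice in Example 2. Thus $\theta(m,r)\ge\sigma'$.

In both cases, letting $\delta\to0$ completes the proof. $\square$

Lemmas 4.2 and 4.3 together give the main result of this section.

**Theorem 4.4** (sharp tightness factor). *As $m/r\to\infty$, uniformly in $r\ge1$, the tightness factor $\theta=\theta(m,r)$ for ellipsoidal constraints satisfies*
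$$
\theta-1-\ln\theta=\frac{1+o(1)}r\,\max\Big\{\ln\frac mr,\ 2\ln\frac m{r^2}\Big\}.
$$

Combining it with Theorem 3.3, we obtain the order of the error for all parameters.

**Corollary 4.5.** *There are absolute constants $c,C>0$ such that, for all $m,r\ge1$,*
$$
c\,\varepsilon(m,r)\le\theta(m,r)-1\le C\,\varepsilon(m,r).
$$
*In particular, $\theta(m,r)=1$ if and only if $m\le r$, and Theorem 3.3 with $h=0$ is optimal up to the value of $C$.*

*Proof.* For $m\le r$ this is Beck's theorem, so let $m>r$. The upper bound follows from Theorem 3.3 with $h=0$ and $\omega_i=1$ if $r\ge2$, and from (6) and (1) if $r=1$.

For the lower bound, first let $m=r+k$ with $1\le k\le r$. We use a standard construction. Split $\mathbb R^r$ into $k$ orthogonal subspaces of dimensions $1\le d_j\le\lceil r/k\rceil\le2r/k$. In each, take the $d_j+1$ unit vertices of a centered regular simplex, whose inradius is $1/d_j$. This gives $m$ vectors. Every $x$ has a component of length at least $\|x\|/\sqrt k$ in one of the subspaces. Example 1 therefore yields
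$$
\theta(m,r)-1\ge\frac{\sqrt k}{2r}\ge\frac{\varepsilon(m,r)}4.
$$
By Theorem 4.4, there is a $C_0\ge2$ such that $rJ(\theta(m,r))\ge\frac12\ln(m/r)$ whenever $m\ge C_0r$. In this range (1) gives the claim. For $2r\le m\le C_0r$, monotonicity gives $\theta(m,r)-1\ge1/(2\sqrt r)\ge c\,\varepsilon(m,r)$. $\square$

## 5. An application to robust least squares

Let $A\in\mathbb R^{r\times n}$ and $B\in\mathbb R^{r\times p}$, and consider the robust least squares problem with $p$ right-hand sides,
$$
\text{(RLS)}\qquad\min_{W\in\mathbb R^{n\times p}}R(W),\qquad R(W)=\max_{\Delta\in\mathcal U}\|(A+\Delta^T)W-B\|_F^2.
$$
The uncertainty set is
$$
\mathcal U=\{\Delta\in\mathbb R^{n\times r}:\|L_i\Delta\|_F^2\le1,\ i=1,\dots,m\},\qquad\sum_iL_i^TL_i\succ0.
$$
Beck [3, section 5] treated $p=1$ and $m\le r$. Following his derivation, we replace the inner problem by its Lagrangian dual and take a Schur complement. With $e(W)=\operatorname{vec}((AW-B)^T)$, this gives the semidefinite program
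$$
\min_{W,\ t,\ \lambda\ge0}\Bigg\{t+\sum_{i=1}^m\lambda_i:\ \begin{pmatrix}I_{pr}&I_r\otimes W^T&e(W)\\I_r\otimes W&I_r\otimes\sum_i\lambda_iL_i^TL_i&0\\e(W)^T&0&t\end{pmatrix}\succeq0\Bigg\}.\tag{12}
$$

**Corollary 5.1.** *For all $m$, $n$, $p$, and $r$,*
$$
\operatorname{val}(\mathrm{RLS})\le\operatorname{val}(12)\le\theta(m,r)\operatorname{val}(\mathrm{RLS}).
$$
*If $W$ is part of an optimal solution of (12), then $R(W)\le\theta(m,r)\operatorname{val}(\mathrm{RLS})$.*

*Proof.* Let $D(W)$ be the value of (12) for fixed $W$. After a change of sign, the inner problem has the form (5) and satisfies the feasibility and definiteness assumptions of Corollary 3.4. By [3, Theorem 4.3], its SDR is solvable with value $D(W)\ge R(W)$.

Let $E=AW-B$ and $s>\sqrt{\theta(m,r)}$. By the definition of $\theta(m,r)$, there is a $\Delta\in\mathcal U$ with $D(W)\le\|E+s\Delta^TW\|_F^2$. Since $-\Delta\in\mathcal U$ and
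$$
E+s\Delta^TW=\frac{s+1}2(E+\Delta^TW)-\frac{s-1}2(E-\Delta^TW),
$$
the triangle inequality gives $D(W)\le s^2R(W)$. Thus $R(W)\le D(W)\le\theta(m,r)R(W)$ for every $W$, and both claims follow. $\square$

## Appendix. Gaussian estimates

The estimates here are standard and are included for completeness. The first uses the fourth moment method, as in [9].

**Lemma A.1.** *If $Z$ is a polynomial of degree at most two in a standard normal vector and $\mathbb EZ=0$, then $\mathbb P(Z\ge0)\ge1/60$.*

*Proof.* We may assume that $\mathbb EZ^2=1$. After a rotation, $Z=\sum_j(a_j(\xi_j^2-1)+b_j\xi_j)$ with $\sum_j(2a_j^2+b_j^2)=1$. The fourth cumulant is $48\sum_j(a_j^4+a_j^2b_j^2)\le12$, so $\mathbb EZ^4\le15$. Hölder's inequality gives $\mathbb E|Z|\ge15^{-1/2}$. Finally, $\frac12\mathbb E|Z|=\mathbb E\max\{Z,0\}\le\mathbb P(Z\ge0)^{1/2}$. $\square$

*Proof of Lemma 2.1.* Part 1 follows from Lemma A.1. For part 2, let $a_j\ge0$ be the eigenvalues of $V^TAV$, so that $\sum_ja_j=p$. Diagonalizing and completing squares, we can write
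$$
f(\tilde X)=c'+\sum_j\big\|y_j+\sqrt{a_j/r}\;\xi^{(j)}\big\|^2,
$$
where $c'\ge0$, $c'+\sum_j\|y_j\|^2=F$, and the $\xi^{(j)}$ are independent standard normal vectors in $\mathbb R^r$. Hence
$$
\ln\mathbb Ee^{\lambda f(\tilde X)}=\lambda c'+\sum_j\Big[\frac{\lambda\|y_j\|^2}{1-2\lambda a_j/r}-\frac r2\ln\Big(1-\frac{2\lambda a_j}r\Big)\Big].
$$
The first inequality in (4) follows from $a_j\le p$ and $\prod_j(1-2\lambda a_j/r)\ge1-2\lambda p/r$. The second follows from $-\ln(1-x)\le x/(1-x)$. $\square$

**Lemma A.2.** *If $\sigma>1$ and $y_0=rJ(\sigma)/2\ge1$, then $\mathbb P(\chi_r^2/r>\sigma)\ge c\,e^{-y_0}/y_0$.*

*Proof.* By Stirling's formula, the density of $\chi_r^2/r$ at $x>1$ is at least $c\sqrt r\,x^{-1}e^{-rJ(x)/2}$. Substitute $y=rJ(x)/2$, so that $dx/x=2\,dy/(r(x-1))$. For $y\ge1$, (1) gives $x-1\le4y/\sqrt r$. The probability is therefore at least $c\int_{y_0}^{y_0+1}y^{-1}e^{-y}\,dy$, which proves the claim. $\square$
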